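\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\bin}{\mathrm{bin}}
\DeclareMathOperator{\logit}{logit}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Adaptive novelty detection beyond marginal FDR control:\\ a sharp information inequality}
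\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AdaDetect procedure of Marandon, Lei, Mary and Roquain detects novelties with a score learned from the test sample. Its false discovery rate (FDR) is controlled when the nulls are exchangeable, on average over the null training sample. We extend this theorem to an inequality that holds for every data distribution and every learner: an explicit function of the FDR is at most the Kullback--Leibler divergence to an exchangeable model. This gives finite-sample FDR control conditionally on the null sample, with exponentially small failure probability and without any stability or complexity assumption. It also covers learners tuned on the null sample, and dependent null samples. When discoveries are numerous, the exponent we obtain is asymptotically exact in the worst case. When they may be few and the calibration sample is large, conditional control holds for all learners if and only if the number of nulls left out at random is much larger than the size of the test sample.
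\end{abstract}

\section{Introduction}

\subsection{Novelty detection with a single null sample}

Two samples are available:
\begin{itemize}
\item a null training sample (NTS) $Y=(Y_1,\dots,Y_n)$, which contains no novelty;
\item a test sample $X=(X_1,\dots,X_m)$, in which an unknown proportion $\pi_0$ of the points are nulls and the others are novelties to be found.
\end{itemize}
AdaDetect \citep{MLMR} pools part of $Y$ with $X$, learns a score from the pooled points and the rest of $Y$, and applies the procedure of \citet{BH} (BH) to the resulting conformal $p$-values. The main guarantee of \citet[Theorem~3.4 and Corollary~3.5]{MLMR} is that the false discovery proportion (FDP) satisfies
\begin{equation}\label{eq:old}
\E[\FDP]\le \pi_0\alpha .
\end{equation}
It holds for any learner that treats the pooled points symmetrically, provided that the nulls are exchangeable given the novelties.

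The expectation in \eqref{eq:old} is taken over $Y$ as well as $X$. However, a null sample is often collected once and used for many test samples. The long-run error rate is then $\E[\FDP\,|\,Y]$. For this quantity, \eqref{eq:old} only gives Markov's bound: it exceeds $2\alpha$ with probability at most $1/2$, however large $n$ is. Moreover, the NTS is often inspected to tune the learner, and it may not be exactly exchangeable. In these cases \eqref{eq:old} does not apply. This paper treats all three issues with one inequality.

\subsection{Existing strategies}

Table~\ref{tab} summarizes the following three lines of work.

The first enlarges the class of procedures with a marginal guarantee. \citet{LPR} and \citet{Huo} use the data more fully, \citet{GR} adapt optimally to $\pi_0$, and \citet{Ramdas} enlarges the rejection set by $e$-closure. As in \eqref{eq:old}, these guarantees average over the calibration sample.

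The second conditions on the NTS. Building on \citet{Vovk}, \citet{Bates} adjust conformal $p$-values so that the FDR is controlled given $Y$ with high probability. This is the closest earlier result. It requires the score to be fitted independently of the calibration and test samples, which makes the $p$-values independent given $Y$ and excludes AdaDetect. The restriction matters: \citet{BB} show that full conformal prediction can lose all its coverage conditionally on the training data. \citet{LB} recover conditional coverage under a stability assumption on the learner.

The third bounds the FDP itself. \citet{GBR} prove a DKW-type inequality that allows adaptive scores. When the calibration sample has at least $m$ points and there are $r$ discoveries, the resulting error on the FDP has order $\sqrt m/r$, up to logarithms. \citet{SJC} obtain tighter envelopes by simulation, and \citet{Gazin} derives limit laws. Such bounds cannot keep the conditional FDR near $\alpha$ when discoveries are few: under the global null, the FDP is either $0$ or $1$.

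\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Learns from & \multicolumn{2}{c|}{Guarantee given the NTS}\\
Method & the test sample & many discoveries & few discoveries\\
\hline\hline
\citet{Bates} & no & yes & yes\\
\citet{MLMR} & yes & no & no\\
\citet{LPR,Huo} & yes & no & no\\
\citet{GBR} & yes & through the FDP & no\\
This paper & yes & yes & yes\\
\hline
\end{tabular}
\caption{Guarantees available for conformal novelty detection.}\label{tab}
\end{table}

\subsection{Contributions}

We study AdaDetect with $k$ training nulls and $\ell$ calibration nulls, drawn at random from the NTS. The other $d=n-k-\ell$ nulls form a \emph{reserve} that is not used in that run. The case $d=0$ is the original procedure. Let $\FDR_r$ denote the FDR with the number of discoveries replaced by $r$ whenever it is smaller, so that $\FDR_1$ is the usual FDR. A simplified form of our main result is
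\begin{equation}\label{eq:simple}
\FDR_r\le \pi_0\alpha+\sqrt{\frac{2\pi_0\alpha\,\cK}{\kappa_d\, r}}+\frac{2\cK}{\kappa_d\, r},
\qquad \kappa_d=\frac dm+\frac{\ell+1}{\ell+1+m},
\end{equation}
where $\cK$ is the Kullback--Leibler divergence from the true law to an exchangeable one.

\begin{itemize}
\item Theorem~\ref{th:main} proves \eqref{eq:simple} in a sharper form, for every learner. With $\kappa_0$ in place of $\kappa_d$, nothing is assumed about the true law. The term $d/m$ is gained when the null test points are fresh draws. The case $\cK=0$, $r=1$ is \eqref{eq:old}, under the original assumptions.
\item It follows that \eqref{eq:simple} holds \emph{conditionally on the NTS} with probability $1-\delta$, with $\cK=\log(1/\delta)$ (Section~\ref{sec:cond}). An explicit change of level then gives conditional FDR control for scores learned from the test sample. For the FDP of the original procedure with $\ell\ge m$, the error has order $1/\sqrt r$.
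\item We obtain FDR bounds for learners tuned on the NTS and for dependent null samples (Section~\ref{sec:robust}), and a version for $\pi_0$-adaptive and other procedures (Section~\ref{sec:adapt}).
\item Section~\ref{sec:opt} gives matching lower bounds. The exponent of Theorem~\ref{th:main} is exact, including its constant, when $r$ is large. For $r=1$, the worst-case exponent has order $1+d/m$.
\end{itemize}

Several ingredients are borrowed. The reverse martingale goes back to \citet{STS}, and to \citet{WBC} and \citet{MR} for empirical $p$-values. Lemma~\ref{lem:loo} is a pathwise form of the leave-one-out argument of \citet{MLMR}. Averaging a hold-out bound over random splits is an idea of \citet{Hoeffding} and \citet{BKL}. Bounding a bias by a divergence follows \citet{RZ} and \citet{XR}. Robustness bounds of other forms were obtained for knockoffs by \citet{BCS} and for conformal coverage by \citet{BCRT}.

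\section{Preliminaries}

\subsection{Notation}

All random elements take values in standard Borel spaces, and all maps are measurable. The nulls of the test sample are indexed by a fixed set $\cH_0\subset\{1,\dots,m\}$ of size $m_0\ge1$. We write $m_1=m-m_0$ and $\pi_0=m_0/m$. We fix $\alpha\in(0,1)$ and $n=k+\ell+d$, with $k,d\ge0$ and $\ell\ge1$, and we set $L=\ell+1$.

A random element $\Theta$, called the \emph{context}, contains the novelties $(X_i,i\notin\cH_0)$. It may also contain latent factors, the choice of the learner and its random seed. The letters $P$ and $Q$ denote laws of $(\Theta,Y,X)$, and $\KL(Q\|P)$ is their Kullback--Leibler divergence. Finally,
\[
\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
\]

\subsection{The procedure}

The procedure $\mbox{AdaDetect}_{\alpha,d}$ has four steps.
\begin{enumerate}
\item Draw a uniform permutation $\sigma$ of $\{1,\dots,n\}$, independent of $(\Theta,Y,X)$. The first $k$ points of $(Y_{\sigma(t)})_{t\le n}$ form the training sample, the next $\ell$ form the calibration sample, and the last $d$ form the reserve. The calibration and test samples together form the mixed sample.
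\item Compute a score function $S(z)=g_\Theta(z;\text{training sample};\text{mixed sample})$. The \emph{learner} $g$ is any real-valued map that is invariant under permutations of the mixed sample.
\item For $1\le j\le m$, set $p_j=L^{-1}\big(1+\sum_{t=k+1}^{k+\ell}\ind{S(Y_{\sigma(t)})\ge S(X_j)}\big)$.
\item Return the BH set $R=\{j:p_j\le\alpha\hat k/m\}$, where $\hat k$ is the largest $i\in\{0,\dots,m\}$ such that at least $i$ of the $p$-values are at most $\alpha i/m$. Thus $|R|=\hat k$.
\end{enumerate}
Probabilities and expectations under $P$ or $Q$ always include the draw of $\sigma$.

\subsection{Criteria}

For $r\in\{1,\dots,m\}$, let
\[
\FDP_r=\frac{|R\cap\cH_0|}{r\vee|R|},\qquad
\FDR_r(P)=\E_P[\FDP_r],\qquad
\FDR_r(P\,|\,Y)=\E_P[\FDP_r\,|\,Y].
\]
For $r=1$ these are the usual FDP, FDR and conditional FDR, and we drop the index. In general $\FDP_r=\FDP$ unless $0<|R|<r$. If $R$ is reported only when $|R|\ge r$, then the usual FDP of the reported set is at most $\FDP_r$.

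\section{FDR control}\label{sec:control}

We first list the assumptions on the reference law, then state the main inequality, and finally derive its consequences.

\subsection{Exchangeability}

\begin{assumption}\label{as:ex}
Given $\Theta$, the nulls $(Y_1,\dots,Y_n,X_i,i\in\cH_0)$ are exchangeable.
\end{assumption}
\begin{assumption}\label{as:iid}
Given $\Theta$, these nulls are i.i.d., with a law $P_\Theta$ that may depend on $\Theta$.
\end{assumption}
\begin{assumption}\label{as:ties}
Almost surely, the scores of the mixed sample are distinct.
\end{assumption}

When $\Theta$ consists of the novelties, Assumptions~\ref{as:ex} and~\ref{as:ties} are those of \citet{MLMR}. Assumption~\ref{as:iid} is stronger than Assumption~\ref{as:ex}. It covers independent data. It also covers their equicorrelated Gaussian example, if the common factor is included in $\Theta$.

\subsection{A new FDR inequality}

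Fix $r$ and let $a=\alpha r/m$. For $x\in[a,1]$, define
\begin{equation}\label{eq:J}
J_d(x)=d\,\kl(a,x)+L\,\kl(a,b)+m_0\,\kl(x,b),\qquad b=\frac{La+m_0x}{L+m_0},
\end{equation}
with the convention $0\cdot\infty=0$. Set $I_d(q)=J_d(rq/m_0)$ for $\pi_0\alpha\le q\le m_0/r$. Set $I_d=0$ to the left of this interval and $I_d=\infty$ to its right. By Lemma~\ref{lem:rate}, $I_d$ is nondecreasing and
\begin{equation}\label{eq:quad}
I_d(q)\ge \kappa_d\,r\,\frac{(q-\pi_0\alpha)^2}{2q},\qquad q\ge\pi_0\alpha .
\end{equation}

\begin{theorem}\label{th:main}
Consider $\mbox{AdaDetect}_{\alpha,d}$ with any learner, and let $r\in\{1,\dots,m\}$. Let $Q$ be any law of $(\Theta,Y,X)$, let $P$ be a law satisfying Assumption~\ref{as:ties}, and set $\cK=\KL(Q\|P)$.
\begin{itemize}
\item[(i)] If $P$ satisfies Assumption~\ref{as:ex}, then $I_0(\FDR_r(Q))\le\cK$.
\item[(ii)] If $P$ satisfies Assumption~\ref{as:iid}, and $X$ has the same conditional law given $(\Theta,Y)$ under $Q$ as under $P$, then $I_d(\FDR_r(Q))\le\cK$.
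\end{itemize}
In particular, $\FDR_r(Q)$ satisfies \eqref{eq:simple} in case (ii). In case (i) it satisfies \eqref{eq:simple} with $\kappa_0$ in place of $\kappa_d$.
\end{theorem}

The proof is given in Section~\ref{sec:proofmain}. The last two terms of \eqref{eq:J} come from a convex comparison of $r\,\FDP_r$ with a beta-binomial variable. The first term comes from substituting each reserve point for each null test point in turn. On average over $\sigma$, these substitutions respect the nominal level \emph{for every value of the data}. They also estimate the true FDR. An inflated FDR therefore forces the reserve to look atypical. The two effects are combined in one exponential inequality, so their exponents add.

Taking $Q=P$ and $r=1$ in (i) gives \eqref{eq:old}. For comparison, \eqref{eq:old} and the data processing inequality give $\kl(\FDR(Q),\pi_0\alpha)\le\cK$ when $\FDR(Q)\ge\pi_0\alpha$. That bound is vacuous once $\cK\ge\log(1/(\pi_0\alpha))$, whereas the excess in \eqref{eq:simple} vanishes whenever $\cK=o(\kappa_dr)$.

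With a reserve, the gain from numerous discoveries can also be stated without choosing $r$.

\begin{proposition}\label{prop:free}
In the setting of Theorem~\ref{th:main} (ii), with $d\ge1$ and $\cK<\infty$,
\[
\FDR(Q)\le\pi_0\alpha+\Big(\frac{2m_0\cK}{d}\;\E_Q\Big[\frac{\FDP}{1\vee|R|}\Big]\Big)^{1/2}.
\]
\end{proposition}

This is proved in Section~\ref{sec:prooffree}.

\subsection{FDR control given the null sample}\label{sec:cond}

\begin{corollary}\label{cor:cond}
Consider any learner, any $r$, and a law $P$ satisfying Assumption~\ref{as:ties}.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:ex}, both $P(\FDP_r\ge q)$ and $P(\FDR_r(P\,|\,Y)\ge q)$ are at most $e^{-I_0(q)}$, for all $q$.
\item[(ii)] Under Assumption~\ref{as:iid}, $P(\FDR_r(P\,|\,Y)\ge q)\le e^{-I_d(q)}$ for all $q$.
\item[(iii)] Under Assumption~\ref{as:iid}, fix $q,\delta\in(0,1)$ and suppose that
\[
\alpha=q-\sqrt{\frac{2q\log(1/\delta)}{\kappa_d\,r}}>0 .
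\]
Report $R$ if $|R|\ge r$, and nothing otherwise. With probability at least $1-\delta$, the usual FDR of this procedure given $Y$ is at most $q$.
\end{itemize}
\end{corollary}

The proof is in Section~\ref{sec:proofcor}. For $r=1$, part (iii) only changes the level of the procedure.

\begin{example}
The astronomy data set of \citet{MLMR} has more than $92{,}000$ nulls, and their test samples have size $m=100$. Take $d=90{,}000$ and $\alpha=0.05$. By \eqref{eq:quad}, for any learner, the conditional FDR exceeds $0.1$ with probability at most $e^{-11.25}<2\cdot10^{-5}$.
\end{example}

\begin{remark}[Power]
Under Assumption~\ref{as:ex}, $R$ has the law of the original AdaDetect with $n-d$ nulls. Known power results therefore apply to it directly. If $n/m\to\infty$, take $r=1$ and $d=\lceil\sqrt{nm}\rceil$ in (iii). Then $d/n\to0$ and $\alpha\to q$. If only $\ell\ge m$, take $d=0$. Then $\alpha\to q$ as soon as $r\to\infty$, however slowly.
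\end{remark}

\subsection{Tuned learners and dependent null samples}\label{sec:robust}

\begin{corollary}\label{cor:robust}
Suppose that, under $Q$, the null test points are i.i.d.\ with law $P_0$ and independent of $(\Theta,Y)$. The joint law of $(\Theta,Y)$ is arbitrary. Suppose that Assumption~\ref{as:ties} holds when $Y$ is replaced by an independent i.i.d.\ sample from $P_0$. Then $\FDR_r(Q)$ satisfies \eqref{eq:simple} with
\[
\cK=\mathrm{MI}(\Theta;Y)+\KL(Q_Y\|P_0^{\otimes n}),
\]
where $\mathrm{MI}$ is the mutual information and $Q_Y$ is the law of $Y$.
\end{corollary}

This is also proved in Section~\ref{sec:proofcor}.

\begin{example}
Let the measurements be independent. Suppose that the learner is selected among $K$ candidates by an arbitrary inspection of the whole NTS, calibration points included. This covers hyperparameter tuning, and centering by a rounded NTS mean that takes at most $K$ values. The resulting score need not satisfy the invariance condition of \citet{MLMR}, but $\cK\le\log K$. The excess in \eqref{eq:simple} thus vanishes when $\log K=o(\kappa_dr)$.
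\end{example}

\begin{example}
Let $Y$ be a stationary Markov chain with marginal $P_0$, independent of $\Theta$, and let $\iota=\mathrm{MI}(Y_1;Y_2)$. Then $\cK=(n-1)\iota$. If $d\ge n/2$, we get
$\FDR_r(Q)\le\pi_0\alpha+2\sqrt{\pi_0\alpha m\iota/r}+4m\iota/r$.
This bound does not grow with $n$, although $\cK$ does.
\end{example}

\subsection{Bounds for $\pi_0$-adaptive procedures}\label{sec:adapt}

Without the factor $r$, the effect of the reserve extends to every marginally valid procedure.

\begin{theorem}\label{th:general}
Consider any procedure whose inputs are $\Theta$, a sample of $k+\ell$ nulls, and $X$. Suppose that its FDR is at most $\alpha$ for every law of these inputs that satisfies Assumptions~\ref{as:ex} and~\ref{as:ties}. Apply it to $(Y_{\sigma(t)})_{t\le k+\ell}$. Then, for $P$ and $Q$ as in Theorem~\ref{th:main} (ii) and $q\in(\alpha,1)$,
\[
\FDR(Q)\ge q\ \Longrightarrow\ \lfloor d/m_0\rfloor\,\kl(\alpha,q)\le\KL(Q\|P).
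\]
Consequently, $P(\FDR(P\,|\,Y)\ge q)\le\exp(-\lfloor d/m_0\rfloor\kl(\alpha,q))$.
\end{theorem}

The proof is in Section~\ref{sec:proofgeneral}. The hypothesis holds for Storey-AdaDetect and Quantile-AdaDetect \citep[Corollary~3.7]{MLMR}. It also holds for the min-Storey procedure applied to the $p$-values above \citep[Theorem~4.1]{GR}.

\section{Optimality results}\label{sec:opt}

Fix $\alpha,k,\ell,d,m$ and $m_0$. Let $\Pi_r(q)$ be the supremum of $P(\FDR_r(P\,|\,Y)\ge q)$ over all sample spaces, all learners, and all laws $P$ that satisfy Assumptions~\ref{as:iid} and~\ref{as:ties} with $\Theta$ deterministic. Corollary~\ref{cor:cond} gives $\Pi_r(q)\le e^{-I_d(q)}$. That corollary is the special case of Theorem~\ref{th:main} in which $Q$ is $P$ conditioned on an event. Lower bounds on $\Pi_r(q)$ therefore also limit any improvement of the theorem.

\subsection{Many discoveries}

\begin{theorem}\label{th:exact}
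Fix $0<\alpha<q<1$. Consider any sequence of parameters such that $r\le m_1\le m/2$ and
\[
r\to\infty,\qquad r\ell/m\to\infty,\qquad \kappa_d\,r/\log(n+m)\to\infty .
\]
Then $\Pi_r(q)=\exp\{-(1+o(1))\,I_d(q)\}$.
\end{theorem}

The proof is in Section~\ref{sec:proofexact}. The conditions allow sparse novelties, any $k$, and $d=0$. Thus \eqref{eq:J} is the exact worst-case rate function, both for the original AdaDetect and with a reserve.

\subsection{Few discoveries}

\begin{theorem}\label{th:few}
Fix $0<\alpha<q<1$ and let $m_0=m$. There is a constant $C_0=C_0(\alpha,q)\ge1$ such that, for all $m\ge1$, $k,d\ge0$ and $\ell\ge C_0m$,
\[
\exp\Big\{-C_0\Big(1+\frac dm\Big)\Big\}\le\Pi_1(q)\le\exp\Big\{-\frac{(q-\alpha)^2}{2q}\Big(\frac12+\frac dm\Big)\Big\}.
\]
\end{theorem}

The proof is in Section~\ref{sec:prooffew}. In this range, $\Pi_1(q)\to0$ if and only if $d/m\to\infty$. In particular, the conditional FDR of the original AdaDetect can exceed $0.99$ with a probability that stays bounded away from zero as $n\to\infty$. For $m=1$ and $d=0$, this is the phenomenon found by \citet{BB}.

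Both lower bounds use a learner that selects one feature out of many. With some probability, exactly one feature has unusually few extreme values in the NTS. The learner recognizes this feature without knowing which points are test points. The analysis follows the random coding argument of \citet{Shannon}.

\section{Conclusion and discussion}

The bound \eqref{eq:old} is the case of zero divergence in an inequality that is valid for every law and every learner. The same inequality controls the FDR given the null sample, and it determines how large a reserve is needed for this.

\subsection{Limitations}

\begin{itemize}
\item The exceptional set of null samples in Corollary~\ref{cor:cond} depends on the learner and on the law of the novelties. For a fixed score, the exceptional set of \citet{Bates} does not depend on the novelties.
\item The gain from the reserve requires averaging over $\sigma$. The split should therefore be redrawn for each test sample. Theorem~\ref{th:main} (i) also holds for a fixed split.
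\item Assumption~\ref{as:iid} cannot be weakened to Assumption~\ref{as:ex} in Theorem~\ref{th:main} (ii). To see this, take $m=1$, $\alpha L\ge1$, $d\ge1$ and $S(z)=z$, and let the nulls be a random ordering of $n+1$ distinct numbers. With probability $1/(n+1)$ the largest number is missing from $Y$, and the conditional FDR equals $1$. Yet $I_d(1)=\infty$.
\item Our FDP bound concerns the BH set. It is not simultaneous over thresholds, unlike those of \citet{GBR} and \citet{SJC}.
\end{itemize}

\subsection{Future work}

For $r=1$, Theorem~\ref{th:few} identifies the exponent only up to a constant factor, and the exact value remains open. Also, the learners in our lower bounds may need exponentially many features. It would be useful to know how the exponent improves when the complexity of the learner is limited.

\appendix

\section{Proofs for Section~\ref{sec:control}}

\subsection{Key properties}

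\begin{lemma}\label{lem:cx}
Let $U\sim\mathrm{Beta}(aL,(1-a)L)$ and, given $U$, let $B\sim\mathrm{Bin}(m_0,U)$. If $P$ satisfies Assumptions~\ref{as:ex} and~\ref{as:ties}, then $\E_P\,\varphi(r\,\FDP_r)\le\E\,\varphi(B)$ for every nondecreasing convex function $\varphi$.
\end{lemma}

\begin{proof}
Condition on $\sigma$, $\Theta$, the training sample, and the unordered collection of the $\ell+m_0$ nulls of the mixed sample. By invariance of the learner, this fixes the scores of the novelties and the decreasing list of the null scores. By the two assumptions, the positions of the test nulls in this list form a uniformly distributed subset of size $m_0$.

For $1\le j\le L$, let $V_j$ be the number of null $p$-values that are at most $j/L$, and let $N_j$ be the number of all $p$-values that are at most $j/L$. Set $V_0=N_0=0$. For $1\le j\le\ell$, $N_j$ counts the test scores above the $j$th largest calibration score, which is the $(j+V_j)$th largest null score. Also $N_L=m$. Hence $N_j$ is a deterministic function of $(j,V_j)$.

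Let $\hat\jmath$ be the largest $j\in\{0,\dots,L\}$ such that $j/L\le\alpha N_j/m$. Any such $j$ has $N_j\le\hat k$, hence $j\le\lfloor\alpha\hat kL/m\rfloor$. Conversely, $j=\lfloor\alpha\hat kL/m\rfloor$ has $N_j=\hat k$ and satisfies the inequality. Therefore $|R|=N_{\hat\jmath}$ and $|R\cap\cH_0|=V_{\hat\jmath}$.

We now extend $(V_j)$ to noninteger indices. Let $(\Gamma_t)_{0\le t\le L}$ be a standard gamma process and $U_t=\Gamma_t/\Gamma_L$. Let $\xi_1,\dots,\xi_{m_0}$ be i.i.d.\ uniform on $[0,1]$ and independent of $\Gamma$. The vector $(U_1,\dots,U_\ell)$ has the law of $\ell$ uniform order statistics, so its interleaving with the $\xi_i$ is uniform. We may therefore take
\[
V_t=\sum_{i=1}^{m_0}\ind{\xi_i\le U_t},\qquad 0\le t\le L .
\]
Let $s=aL$ and $\tau=\hat\jmath\vee s$. Then $V_s$ has the law of $B$, and
\begin{equation}\label{eq:dom}
r\,\FDP_r\le sV_\tau/\tau .
\end{equation}
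Indeed, if $\hat\jmath<s$, the left side is at most $V_{\hat\jmath}\le V_s$. If $\hat\jmath\ge s$, we use $N_{\hat\jmath}\ge m\hat\jmath/(\alpha L)=r\hat\jmath/s$.

Let $\mathcal T$ consist of $s$ and the integers in $(s,L]$. For $t\in\mathcal T$, let $\cF_t$ be generated by the pairs $(\Gamma_u,V_u)$ with $u\in\mathcal T$ and $u\ge t$. Since $N_j$ is a function of $(j,V_j)$, we have $\{\tau=t\}\in\cF_t$. Given $\Gamma$ and $\cF_t$, the law of $V_s$ is $\mathrm{Bin}(V_t,\Gamma_s/\Gamma_t)$. The ratio $\Gamma_s/\Gamma_t$ has mean $s/t$. It is independent of $((\Gamma_u)_{u\ge t},\xi_1,\dots,\xi_{m_0})$, hence of $\cF_t$. Thus $\E[V_s\,|\,\cF_t]=sV_t/t$. By Jensen's inequality,
\[
\E\,\varphi(sV_\tau/\tau)=\sum_{t\in\mathcal T}\E\big[\ind{\tau=t}\,\varphi(\E[V_s\,|\,\cF_t])\big]\le\E\,\varphi(V_s).
\]
We conclude with \eqref{eq:dom}.
\end{proof}

The next bound is related to the cumulant bound of \citet{Perrault} for Dirichlet processes. We give a direct proof.

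\begin{lemma}\label{lem:mgf}
Let $x\in(a,1)$, let $b$ be as in \eqref{eq:J}, and define
\[
A(y)=L\,\kl(a,b)+m_0\Big\{y\log\frac xb+(1-y)\log\frac{1-x}{1-b}\Big\}.
\]
Then $A$ is affine and increasing, $A(x)=J_0(x)$, and $\E\,e^{A(B/m_0)}\le1$.
\end{lemma}

\begin{proof}
The first two claims follow from $b<x$ and \eqref{eq:J}. For $u\in[0,1]$, set
\[
w(u)=\frac xb\,u+\frac{1-x}{1-b}(1-u),\qquad v(u)=\frac ab\,u+\frac{1-a}{1-b}(1-u).
\]
By the definition of $b$, $Lv(u)+m_0w(u)=L+m_0$. The inequality of arithmetic and geometric means gives $v(u)^Lw(u)^{m_0}\le1$. Therefore
\[
\E\,e^{A(B/m_0)}=e^{L\kl(a,b)}\,\E\,w(U)^{m_0}\le e^{L\kl(a,b)}\,\E\,v(U)^{-L}.
\]
The substitution $u'=au/(b\,v(u))$ in the beta integral yields
\[
\E\,v(U)^{-L}=\Big(\frac ab\Big)^{-aL}\Big(\frac{1-a}{1-b}\Big)^{-(1-a)L}=e^{-L\kl(a,b)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:loo}
Fix $\Theta$, the training sample, an index $i\in\cH_0$, the points $(X_j,j\ne i)$, and $L$ further points $z_1,\dots,z_L$. Let $R^{t}$ be the rejection set when $X_i=z_t$ and the other $z_u$ form the calibration sample. Then
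\[
\frac1L\sum_{t=1}^L\frac{\ind{i\in R^t}}{1\vee|R^t|}\le\frac\alpha m .
\]
\end{lemma}

\begin{proof}
The score function does not depend on $t$. In configuration $t$, the $p$-values are given by
\[
Lp_i^t=\sum_{u=1}^L\ind{S(z_u)\ge S(z_t)},\qquad
Lp_j^t=\sum_{u=1}^L\ind{S(z_u)\ge S(X_j)}+\ind{S(z_t)<S(X_j)}\quad(j\ne i).
\]
All of them are nonincreasing in $S(z_t)$, so $|R^t|$ is nondecreasing in $S(z_t)$. Suppose that $G=\{t:i\in R^t\}$ is nonempty, and let $t^*$ minimize $S(z_t)$ over $G$. Then $|R^t|\ge|R^{t^*}|$ for all $t\in G$. Moreover $|G|\le Lp_i^{t^*}\le L\alpha|R^{t^*}|/m$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:reserve}
Let $0<y<x<1$, and let $\psi_1,\dots,\psi_h,\mu$ be random variables in $[0,1]$, with $\mu$ measurable for a $\sigma$-field $\cW$. Suppose that, under $P$ and given $\cW$, the $\psi_t$ are independent with mean $\mu$. Suppose also that $\E_Q\psi_t\le y$ for all $t$ and that $\E_Q\mu\ge x$. Then there is a bounded random variable $H$ such that
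\[
\E_P[e^H\,|\,\cW]\le1\qquad\text{and}\qquad\E_QH\ge h\,\kl(y,x).
\]
\end{lemma}

\begin{proof}
Define $\lambda>0$ by $e^{-\lambda}=y(1-x)/(x(1-y))$, let $c=1-e^{-\lambda}$, and set
\[
H=-\lambda\sum_{t=1}^h\psi_t-h\log(1-c\mu).
\]
The first claim follows from $e^{-\lambda\psi}\le1-c\psi$ for $\psi\in[0,1]$. The function $\mu\mapsto-\log(1-c\mu)$ is convex and increasing, so $\E_QH\ge h\{-\lambda y-\log(1-cx)\}$. Since $1-cx=(1-x)/(1-y)$, the term in braces equals $\kl(y,x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

We may assume $\cK<\infty$. We use the Donsker--Varadhan inequality: for any bounded random variable $G$,
\begin{equation}\label{eq:DV}
\E_QG\le\cK+\log\E_Pe^G .
\end{equation}
Here $G$ may depend on $\sigma$, because adjoining $\sigma$ does not change the divergence.

Let $F=r\,\FDP_r/m_0\in[0,1]$. If $\E_QF\le a$, then $\FDR_r(Q)\le\pi_0\alpha$ and there is nothing to prove. Otherwise, fix $x\in(a,\E_QF)$. It suffices to show that $J_0(x)\le\cK$ in case (i) and that $J_d(x)\le\cK$ in case (ii), and then to let $x\uparrow\E_QF$. Lemmas~\ref{lem:cx} and~\ref{lem:mgf} give
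\begin{equation}\label{eq:first}
\E_Pe^{A(F)}\le1,\qquad\E_QA(F)\ge J_0(x).
\end{equation}
With \eqref{eq:DV}, this proves (i).

We turn to (ii). Let $\cW$ be generated by $\Theta$, $\sigma$, $(Y_{\sigma(t)})_{t\le k+\ell}$ and $X$. Let $R_{i,z}$ be the rejection set obtained by replacing $X_i$ with $z$ and running steps 2--4 again. Define
\begin{equation}\label{eq:psi}
\psi(z)=\frac1{m_0}\sum_{i\in\cH_0}\frac{r\,\ind{i\in R_{i,z}}}{r\vee|R_{i,z}|},\qquad
\mu=\int\psi\,dP_\Theta,\qquad\psi_t=\psi(Y_{\sigma(k+\ell+t)}),\quad1\le t\le d.
\end{equation}
The function $\psi$ is determined by $\cW$ and takes values in $[0,1]$. We check the three conditions of Lemma~\ref{lem:reserve}, with $h=d$ and $y=a$.

First, under $P$ and given $\cW$, the reserve points are i.i.d.\ with law $P_\Theta$. Hence the $\psi_t$ are conditionally independent with mean $\mu$.

Second, fix $t$ and work under $Q$. Condition on $(\Theta,Y,X)$, on $\sigma(1),\dots,\sigma(k)$, and on the unordered set $\{\sigma(k+1),\dots,\sigma(k+\ell),\sigma(k+\ell+t)\}$. The index $\sigma(k+\ell+t)$ is then uniform on this set. By Lemma~\ref{lem:loo}, each of the $m_0$ terms averaged in $\psi_t$ has conditional mean at most $r\alpha/m$. Thus $\E_Q\psi_t\le a$.

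Third, under $Q$ and given $(\Theta,Y,\sigma)$, the test nulls are i.i.d.\ with law $P_\Theta$. Replacing one of them by an independent draw from $P_\Theta$ leaves the law of the data unchanged. Hence
\[
\E_Q\mu=\frac1{m_0}\sum_{i\in\cH_0}\E_Q\Big[\frac{r\,\ind{i\in R}}{r\vee|R|}\Big]=\E_QF\ge x .
\]

Let $H$ be given by Lemma~\ref{lem:reserve}. Since $F$ is $\cW$-measurable, \eqref{eq:first} gives $\E_Pe^{A(F)+H}\le1$. By \eqref{eq:DV},
\[
\cK\ge\E_Q[A(F)+H]\ge J_0(x)+d\,\kl(a,x)=J_d(x).
\]
This proves (ii).

For the last statement, let $q=\FDR_r(Q)>\pi_0\alpha$ and $\varepsilon=\cK/(\kappa_dr)$, with $\kappa_0$ in place of $\kappa_d$ in case (i). By \eqref{eq:quad}, $(q-\pi_0\alpha)^2\le2q\varepsilon$. Hence $q\le\pi_0\alpha+\varepsilon+(\varepsilon^2+2\pi_0\alpha\varepsilon)^{1/2}$, which implies \eqref{eq:simple}.\qed

\subsection{Proof of Proposition~\ref{prop:free}}\label{sec:prooffree}

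Use \eqref{eq:psi} with $r=1$. As shown above, $\E_Q\psi_t\le\alpha/m$ and $\E_Q\mu=\FDR(Q)/m_0$. Let $\nu=\int\psi^2dP_\Theta$ and $s=\E_Q[\FDP/(1\vee|R|)]$. The square of an average is at most the average of the squares, so the argument used for $\E_Q\mu$ gives $\E_Q\nu\le s/m_0$.

Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have, for all $\lambda>0$,
\[
\E_P\exp\Big\{\lambda\sum_{t=1}^d(\mu-\psi_t)-d\lambda^2\nu/2\Big\}\le1 .
\]
By \eqref{eq:DV}, $\FDR(Q)-\pi_0\alpha\le\lambda s/2+m_0\cK/(\lambda d)$. It remains to take the infimum over $\lambda$.\qed

\subsection{Proofs of Corollaries~\ref{cor:cond} and~\ref{cor:robust}}\label{sec:proofcor}

Let $\Omega$ be one of the events in Corollary~\ref{cor:cond} (i) or (ii), and suppose that $P(\Omega)>0$. The law $Q=P(\cdot\,|\,\Omega)$ satisfies $\KL(Q\|P)=-\log P(\Omega)$ and $\E_Q[\FDP_r]\ge q$.

If $\Omega=\{\FDR_r(P\,|\,Y)\ge q\}$, the event depends only on $Y$. Conditioning on it changes neither the law of $X$ given $(\Theta,Y)$ nor the independent draw of $\sigma$. Theorem~\ref{th:main} and the monotonicity of $I_0$ and $I_d$ then give the two bounds on $P(\Omega)$.

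If $\Omega=\{\FDP_r\ge q\}$, the event also depends on $\sigma$. However, the proof of Theorem~\ref{th:main} (i) only uses \eqref{eq:DV} and \eqref{eq:first}, which hold for any joint law $Q$ of $(\Theta,Y,X,\sigma)$. So $I_0(q)\le-\log P(\Omega)$ here too.

For part (iii), \eqref{eq:quad} gives $I_d(q)\ge\kappa_dr(q-\alpha)^2/(2q)=\log(1/\delta)$. The FDP of the reported set is at most $\FDP_r$, so (ii) applies.

For Corollary~\ref{cor:robust}, let $P$ be the law under which $\Theta$ keeps its law $Q_\Theta$ and all nulls are i.i.d.\ from $P_0$, independently of $\Theta$. Then Theorem~\ref{th:main} (ii) applies. The chain rule gives
\[
\KL(Q\|P)=\KL(Q_{\Theta,Y}\|Q_\Theta\otimes P_0^{\otimes n})=\mathrm{MI}(\Theta;Y)+\KL(Q_Y\|P_0^{\otimes n}),
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{th:general}}\label{sec:proofgeneral}

We may assume $Q\ll P$. Cut $h=\lfloor d/m_0\rfloor$ consecutive blocks of size $m_0$ from the reserve. Let $\psi_t$ be the FDP of the procedure when the test nulls are replaced by the $t$th block. Let $\cW$ be generated by $\Theta$, $\sigma$ and $(Y_{\sigma(t)})_{t\le k+\ell}$. Let $\mu$ be the FDP integrated over the test nulls against $P_\Theta^{\otimes m_0}$. Under $P$ and given $\cW$, the $\psi_t$ are independent with mean $\mu$. Moreover $\E_Q\mu=\FDR(Q)\ge q$.

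Given $(\Theta,Y)$, the nulls in the input that defines $\psi_t$ are drawn without replacement from $Y$, so they are exchangeable. Under $P$ this input has the same law as the original one, so it has no ties almost surely. Its conditional law thus satisfies Assumptions~\ref{as:ex} and~\ref{as:ties} for $P$-almost every $(\Theta,Y)$, hence for $Q$-almost every $(\Theta,Y)$. It follows that $\E_Q\psi_t\le\alpha$.

Lemma~\ref{lem:reserve} and \eqref{eq:DV} now give $h\,\kl(\alpha,q)\le\KL(Q\|P)$. The tail bound follows by conditioning, as in Section~\ref{sec:proofcor}.\qed

\section{Proofs for Section~\ref{sec:opt}}

\subsection{A feature selection learner}

Fix $x\in(0,1)$ and $j\in\{0,\dots,n\}$. Let $T,C,W,V$ be independent binomial variables with success probability $x$ and with $k,\ell,d,m_0$ trials respectively. Set
\[
\Omega=\{T+C+W=j\},\qquad\beta=\Pr(\Omega),\qquad\rho=\Pr(\Omega\,|\,T,C+V),\qquad\Pr\nolimits_1=\Pr(\cdot\,|\,\Omega).
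\]
Write $a'=j/n$. Under $\Pr_1$, the variable $V$ is still $\mathrm{Bin}(m_0,x)$. The variables $C$ and $W$ are hypergeometric, with means $\ell a'$ and $da'$ and variances at most $\ell a'(1-a')$ and $da'(1-a')$.

Let $\bin_{N,x}$ denote the binomial mass function. On $\Omega$, the probability $\rho$ is at least the conditional probability of the realized pair $(C,W)$. That is,
\begin{equation}\label{eq:rho}
\rho\ge\bin_{d,x}(W)\,\mathrm{hyp}(C,V),\qquad
\mathrm{hyp}(c,v)=\binom{\ell}{c}\binom{m_0}{v}\Big/\binom{\ell+m_0}{c+v}.
\end{equation}

\begin{lemma}\label{lem:plant}
Let $v\in\{1,\dots,r\}$ satisfy $r-v\le m_1$, and let $\varepsilon\in(0,1/4)$ and $\tau\in(0,1]$. If
\begin{equation}\label{eq:good}
\Pr\nolimits_1(\rho\ge\tau,\ C+1\le aL,\ V\ge v)\ge1-\varepsilon,
\end{equation}
then $\Pi_r\big((1-4\varepsilon)v/r\big)\ge\varepsilon\tau/4$.
\end{lemma}

\begin{proof}
Let $D=\lceil\varepsilon\tau/\beta\rceil$, and let the nulls be i.i.d.\ uniform on $[0,1]^D\subset\R^D$. The novelties are distinct fixed multiples of $(1,\dots,1)$. Exactly $r-v$ of them have negative coordinates, and the others have coordinates larger than $1$.

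For each coordinate $i\le D$, let $T_i,C_i,W_i,V_i$ count the points whose $i$th coordinate lies in $[0,x]$, in the training, calibration, reserve and test samples respectively. These $D$ vectors are independent copies of $(T,C,W,V)$. Define $\Omega_i$ and $\rho_i$ accordingly. The event $\Omega_i$ depends only on $Y$. The variable $\rho_i$ is a function of $(T_i,C_i+V_i)$, so it is invariant under permutations of the mixed sample. The learner picks the smallest maximizer $\hat\imath$ of $\rho_i$ and uses the score $S(z)=-z_{\hat\imath}$. Almost surely there are no ties.

Let $\Omega^*$ be the event that exactly one $\Omega_i$ occurs. Since $(D-1)\beta\le\varepsilon\tau\le D\beta$,
\[
P(\Omega^*)=D\beta(1-\beta)^{D-1}\ge\varepsilon\tau(1-\varepsilon\tau)\ge\varepsilon\tau/2 .
\]
Condition on $\Omega_i$ being the only one that occurs. The $D$ count vectors remain independent, and the $i$th has law $\Pr_1$. Since $\E\rho=\beta$, each other coordinate $i'$ satisfies $\rho_{i'}\ge\tau$ with probability
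\[
\frac{\E[(1-\rho)\ind{\rho\ge\tau}]}{1-\beta}\le\frac{\E[\rho(1-\rho)]}{\tau(1-\beta)}\le\frac\beta\tau .
\]
By a union bound, with conditional probability at least $1-2\varepsilon$, we have $\hat\imath=i$, $C_i+1\le aL$ and $V_i\ge v$.

In that case, $V_i$ test nulls and the $r-v$ negative novelties have $p$-values at most $(C_i+1)/L\le\alpha r/m$. Hence $|R|\ge r$. The other novelties have $p$-value $1$ and are not rejected. Therefore $\FDP_r\ge1-(r-v)/r=v/r$.

We have shown that $P(\FDP_r<v/r\,|\,\Omega^*)\le2\varepsilon$. The event $\Omega^*$ depends only on $Y$. By Markov's inequality, $P(\FDP_r<v/r\,|\,Y)\le4\varepsilon$ with probability at least $1/2$ given $\Omega^*$. When this holds, $\FDR_r(P\,|\,Y)\ge(1-4\varepsilon)v/r$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}\label{sec:proofexact}

Only the lower bound on $\Pi_r(q)$ remains to be proved. Write $x_*=qr/m_0$, $I=I_d(q)$ and $M=Lm_0/(L+m_0)$. Since $r\le m/2\le m_0$, we have $x_*\le q$ and $q/\alpha\le x_*/a\le2q/\alpha$. By Lemma~\ref{lem:rate},
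\begin{equation}\label{eq:Ibig}
I\ge\tfrac12(1-\alpha/q)^2\,a\,(d+M),\qquad I/\log(n+m)\to\infty .
\end{equation}
Fix $\eta_0\in(0,1/4]$, depending only on $q$, such that $(1+3\eta_0)q<1$. Let $\eta\in(0,\eta_0]$ be fixed for now. The constants in $O(\cdot)$ below depend only on $\alpha$ and $q$. We apply Lemma~\ref{lem:plant} with
\[
x=(1+2\eta)x_*,\qquad j=\lfloor(1-\eta)na\rfloor,\qquad v=\lceil(1+\eta)qr\rceil,\qquad\varepsilon=\frac{\eta}{4(1+\eta)} .
\]
Then $v\le r$ and $(1-4\varepsilon)v/r\ge q$. We have $\ell a\to\infty$ and $m_0x_*\to\infty$, and so $a'/a\to1-\eta$. By Chebyshev's inequality, with $\Pr_1$-probability tending to one,
\begin{equation}\label{eq:typ}
C+1\le aL,\qquad V\ge v,\qquad\frac C\ell\in[(1-2\eta)a,a],\qquad\frac V{m_0}\in[x_*,(1+3\eta)x_*].
\end{equation}

It remains to bound $\rho$. Since $i$ is a mode of $\mathrm{Bin}(N,i/N)$,
\[
\bin_{N,y}(i)\ge(N+1)^{-1}e^{-N\kl(i/N,y)}.
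\]
Moreover, for every $b\in(0,1)$,
\[
\mathrm{hyp}(C,V)=\frac{\bin_{\ell,b}(C)\,\bin_{m_0,b}(V)}{\bin_{\ell+m_0,b}(C+V)}\ge\bin_{\ell,b}(C)\,\bin_{m_0,b}(V).
\]
Let $\Psi$ be as in Lemma~\ref{lem:rate}. Using \eqref{eq:rho} and $\ell\le L$, we obtain on the event \eqref{eq:typ} that
\begin{equation}\label{eq:logrho}
-\log\rho\le3\log(n+m+1)+d\,\kl(W/d,x)+\Psi(C/\ell,V/m_0).
\end{equation}
The middle term is absent if $d=0$.

The interval $[a/2,(1+3\eta_0)x_*]$ has length $O(a)$, and the derivative of $\logit$ is $O(1/a)$ on it. By \eqref{eq:deriv}, when both arguments lie in this interval, the partial derivatives of $\kl$ are $O(1)$ and those of $\Psi$ are $O(M)$. Hence, eventually and on the event \eqref{eq:typ},
\[
\Psi(C/\ell,V/m_0)\le\Psi(a,x_*)+O(\eta aM),\qquad d\,\kl(a',x)\le d\,\kl(a,x_*)+O(\eta ad).
\]
For $d\ge1$ we also have the identity
\[
d\,\kl(W/d,x)=d\,\kl(a',x)+d\,\kl(W/d,a')+(W-da')(\logit a'-\logit x).
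\]
The second term on the right lies between $0$ and $(W-da')^2/(da'(1-a'))$, so its mean is at most $1$. The third term is centered, with variance $O(da)=O(I)$. Both are therefore $o(I)$ in $\Pr_1$-probability.

Recall that $I=d\,\kl(a,x_*)+\Psi(a,x_*)$. By \eqref{eq:Ibig} and \eqref{eq:logrho}, there is $c_1=c_1(\alpha,q)$ such that $-\log\rho\le(1+c_1\eta)I$ with $\Pr_1$-probability tending to one. Thus \eqref{eq:good} eventually holds with $\tau=e^{-(1+c_1\eta)I}$. Lemma~\ref{lem:plant} gives
\[
\limsup\frac{-\log\Pi_r(q)}{I}\le1+c_1\eta .
\]
Letting $\eta\to0$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:few}}\label{sec:prooffew}

The upper bound follows from Corollary~\ref{cor:cond} and \eqref{eq:quad}, because $\kappa_d\ge1/2+d/m$.

For the lower bound we apply Lemma~\ref{lem:plant} with $r=v=1$, so that $a=\alpha/m$. Set
\[
\varepsilon=(1-q)/4,\qquad\gamma=\log(4/\varepsilon),\qquad x=1-e^{-\gamma/m},\qquad j=\lfloor na/2\rfloor .
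\]
By concavity, $1/2\le1-e^{-\gamma}\le mx\le\gamma$. Assume $\ell\ge128m/(\alpha\varepsilon)$, that is, $\ell a\ge128/\varepsilon$. Then $a/4\le a'\le a/2\le x$. Under $\Pr_1$, each of the four events
\[
V\ge1,\qquad V\le4\gamma/\varepsilon,\qquad W\le4dx/\varepsilon,\qquad\ell a/8\le C\le5\ell a/8
\]
fails with probability at most $\varepsilon/4$. For the first, this holds because $(1-x)^m=\varepsilon/4$. For the next two, it follows from Markov's inequality. For the last, Chebyshev's inequality gives the bound $32/(\ell a)$.

Suppose that all four events occur. Then $C+1\le aL$. Using $\binom Ni\ge(N/i)^i$, read as $1$ when $i=0$, we get
\[
\bin_{d,x}(W)\ge(\varepsilon/4)^{W}(1-x)^d\ge\exp\{-(4\gamma^2/\varepsilon+\gamma)\,d/m\}.
\]
Furthermore,
\begin{align*}
\mathrm{hyp}(C,V)&=\binom mV\prod_{t=1}^{m-V}\frac{\ell-C+t}{\ell+t}\ \prod_{t=1}^{V}\frac{C+t}{\ell+m-V+t}\\
&\ge\Big(1-\frac C\ell\Big)^m\Big(\frac{mC}{V(\ell+m)}\Big)^V
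\ge(1-\alpha)\Big(\frac{\alpha\varepsilon}{64\gamma}\Big)^{4\gamma/\varepsilon}.
\end{align*}
The last step uses $C/\ell\le\alpha/m$, $mC\ge\alpha\ell/8$ and $\ell+m\le2\ell$.

By \eqref{eq:rho}, condition \eqref{eq:good} holds with $\tau=e^{-c_2(1+d/m)}$ for some $c_2=c_2(\alpha,q)$. Since $1-4\varepsilon=q$, Lemma~\ref{lem:plant} gives $\Pi_1(q)\ge\varepsilon\tau/4$. It suffices to take $C_0=\max\{128/(\alpha\varepsilon),\,c_2+\gamma\}$.\qed

\section{A useful lemma}

Write $\logit u=\log(u/(1-u))$.

\begin{lemma}\label{lem:rate}
For $y,x\in(0,1)$, let $b=(Ly+m_0x)/(L+m_0)$ and $\Psi(y,x)=L\,\kl(y,b)+m_0\,\kl(x,b)$. Let $M=Lm_0/(L+m_0)$. Then $L(b-y)=m_0(x-b)=M(x-y)$, and
\begin{equation}\label{eq:deriv}
\begin{aligned}
\partial_y\kl(y,x)&=\logit y-\logit x,&\qquad\partial_x\kl(y,x)&=\frac{x-y}{x(1-x)},\\
\partial_y\Psi(y,x)&=L(\logit y-\logit b),&\partial_x\Psi(y,x)&=m_0(\logit x-\logit b).
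\end{aligned}
\end{equation}
The function $J_d:[a,1]\to[0,\infty]$ is continuous and nondecreasing, and
\[
J_d(x)\ge(d+M)\frac{(x-a)^2}{2x}.
\]
In particular, \eqref{eq:quad} holds.
\end{lemma}

\begin{proof}
The identities for $b$ and the derivatives of $\kl$ are direct computations. They show that $u\mapsto L\,\kl(y,u)+m_0\,\kl(x,u)$ has zero derivative at $u=b$, which gives the derivatives of $\Psi$. Monotonicity of $J_d$ follows, and continuity is clear from \eqref{eq:J}.

Next,
\[
\kl(y,x)=\int_y^x\frac{u-y}{u(1-u)}\,du\ge\frac{(x-y)^2}{2(x\vee y)} .
\]
Apply this to the three terms of \eqref{eq:J}, where $a\le b\le x$. We obtain
\[
2x\,J_d(x)\ge d(x-a)^2+L(b-a)^2+m_0(x-b)^2=(d+M)(x-a)^2 .
\]
Finally, substitute $x=rq/m_0$ and $a=r\pi_0\alpha/m_0$, and use $(d+M)/m_0\ge\kappa_d$.
\end{proof}

\end{document}
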